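# Optimal Learning Curves of Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A *positive-unlabeled* (PU) learner sees $n$ positive examples and $m$ unlabeled ones, but no negative example. Its known guarantees are worst-case bounds, which do not say how fast the error can fall on a fixed distribution. For realizable supervised learning, the optimal such rate is always $e^{-n}$, $1/n$ or arbitrarily slow. We determine the optimal rate of realizable PU learning for every concept class. If the class prior is unknown, there are exactly five rates: $e^{-n}$, $e^{-o(n)}$, $1/n$, $(\log n)/n$ and arbitrarily slow. If the prior is known and unlabeled data are plentiful, $e^{-o(n)}$ disappears and arbitrarily fast rates appear. Each case has a combinatorial characterization, so we obtain exact conditions for PU learning to beat, match or lose to supervised learning. For halfspaces it loses a factor $\log n$ however large $m$ is. For decision stumps with a known prior, it wins precisely when $m/n^2\to\infty$.

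## 1 Introduction

Classification from *positive* (P) and *unlabeled* (U) data, with no *negative* (N) data, has been studied for more than two decades [1–4]. Its theory consists mainly of bounds that hold uniformly over distributions. In the realizable case, a class of VC dimension $d$ can be learned with error $O(d\log n/n)$ from $n$ P and $n$ U data [2], and the lower bounds of [6] match this up to the logarithm. PU learning has been compared with PN learning, i.e., ordinary supervised learning, through upper bounds on estimation errors [5].

In a uniform bound, the hard distribution may change with $n$. A *learning curve* instead follows one distribution as $n$ grows. Bousquet et al. [7] characterized the optimal learning curves of PN learning for all concept classes. To our knowledge, the corresponding problem for PU learning has remained open, even for halfplanes. We solve it in this paper.

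**Problem settings.** Let $\mathcal X$ be a Polish space and $\mathcal H=\{h_\theta:\theta\in\Theta\}$ a class of $\{0,1\}$-valued concepts. As in [7], $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel. We identify a concept with its set of positive points. To exclude trivial cases, we assume that $|\mathcal H|\ge3$ and that some two distinct concepts intersect.

For a distribution $D$ of $(X,Y)$, let $R(g)=\Pr[g(X)\ne Y]$ be the risk and $\pi=\Pr[Y=1]$ the *class prior*. Let $p$ be the law of $X$ and $p_+$ its law given $Y=1$. Throughout, $\pi>0$ and $D$ is *realizable*, meaning $\inf_{h\in\mathcal H}R(h)=0$.

A PU learner receives $n$ points from $p_+$ and $m=m(n)$ points from $p$, all independent, and outputs a classifier $\hat g_n$. It may be randomized and improper, and it must be universally measurable. Unless stated otherwise, the learner may choose any function $m(\cdot)$ in advance. Its learning curve on $D$ is $\rho_n=\mathbb E R(\hat g_n)$. We study two settings: $\pi$ is unknown, or $\pi$ is given to the learner.

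**Contributions.** We prove matching upper and lower bounds for every class in both settings.

- *Unknown prior.* The optimal rate is $e^{-n}$, $e^{-o(n)}$, $1/n$, $(\log n)/n$ or arbitrarily slow. The second and fourth do not occur in realizable PN learning. Taking $m>n$ never improves the rate.
- *Known prior.* The optimal rate is arbitrarily fast, $e^{-n}$, $1/n$, $(\log n)/n$ or arbitrarily slow. Some classes with PN rate $1/n$ have exponential PU rates, and we characterize them.
- *Limited U data.* For these classes, the optimal rate under a subexponential budget $m\ge n$ is $\min\{1/n,1/\sqrt m\}$.

In particular, the logarithm in the bound of [2] cannot be removed for halfplanes. This remains so if the constant may depend on the distribution, the prior is known, and $m$ grows arbitrarily fast.

**Organization.** Section 2 defines the rates and the combinatorial structures. Section 3 states the results and relates them to earlier work, and Section 4 gives examples. The main proofs are in Appendix A.

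## 2 Rates, trees and risks

The optimal rate of $\mathcal H$ is defined by the following table. Constants may depend on $D$.

| Rate | Upper bound: some learner, on every $D$ | Lower bound: every learner, on some $D$ |
|---|---|---|
| $e^{-n}$ | $\limsup n^{-1}\ln\rho_n<0$ | $\limsup n^{-1}\ln\rho_n>-\infty$ |
| $e^{-o(n)}$ | $\rho_n=O(e^{-\psi(n)})$, for any $\psi(n)=o(n)$ fixed beforehand | $\limsup n^{-1}\ln\rho_n=0$ |
| $r_n$, such as $1/n$ | $\rho_n=O(r_n)$ | $\limsup\rho_n/r_n>0$ |

The rate is *arbitrarily fast* if, for every positive sequence $r_n$, some learner has $\rho_n\le r_n$ on every $D$. It is *arbitrarily slow* if, for every $r_n\to0$ and every learner, some $D$ has $\rho_n\ge r_n$ infinitely often.

A *shape* is a sequence of pattern sets $\mathcal Y_k\subseteq\{0,1\}^{d_k}$, $k\ge1$. A *tree* of this shape assigns a tuple $x_{y_1\dots y_{k-1}}\in\mathcal X^{d_k}$ to every $k\ge1$ and every $(y_1,\dots,y_{k-1})\in\mathcal Y_1\times\dots\times\mathcal Y_{k-1}$. We say that $\mathcal H$ *has* this tree if, for every finite sequence $(y_1,\dots,y_k)$, some $h\in\mathcal H$ labels $x_{y_1\dots y_{j-1}}$ by $y_j$ for all $j\le k$. All trees in this paper are thus infinite. We use four shapes.

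| Tree | $d_k$ | $\mathcal Y_k$ |
|---|---|---|
| Littlestone [7] | $1$ | $\{0,1\}$ |
| swap | $2$ | $\{10,01\}$ |
| claw | $k+1$ | patterns with exactly one zero |
| VCL [7] | $k$ | $\{0,1\}^k$ |

By [7], the optimal PN rate is $e^{-n}$ without a Littlestone tree, $1/n$ with a Littlestone tree but no VCL tree, and arbitrarily slow with a VCL tree.

The class has *infinite elasticity* [12] if there are points $x_1,x_2,\dots$ and concepts $h_1,h_2,\dots$ with $x_1,\dots,x_{k-1}\in h_k$ and $x_k\notin h_k$ for all $k$. Otherwise it has *finite elasticity*. It is *laminar* if any two concepts are disjoint or nested. We have
$$\text{VCL tree}\Rightarrow\text{claw tree}\Rightarrow\text{swap tree}\Rightarrow\text{Littlestone tree}\Rightarrow\text{infinite elasticity}.$$
The first three implications follow by skipping levels and dropping coordinates and patterns. The last follows from the all-ones branch. Two levels of a swap tree also show that a class with such a tree is not laminar.

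**On the risk.** Choose $h_j\in\mathcal H$ with $R(h_j)\le2^{-j}$. By the Borel–Cantelli lemma, $h_j$ converges on a set $\mathcal X_0$ with $p(\mathcal X_0)=1$, and the limit $f^*$ satisfies $Y=f^*(X)$ almost surely. On each finite subset of $\mathcal X_0$, $f^*$ agrees with a member of $\mathcal H$.

The risk can be written without N data [4, 5]:
$$R(g)=2\pi\,p_+(g=0)+p(g=1)-\pi.\tag{1}$$
When $\pi$ is unknown, we use $L(g)=2p_+(g=0)+p(g=1)$ and its empirical version $\widehat L(g)$ on $n$ P and $n$ U data. Put $\Delta(g)=L(g)-L(f^*)$. By (1), $\Delta(g)=R(g)+2(1-\pi)p_+(g=0)$. Since $\pi p_+(g=0)\le R(g)$,
$$\max\{R(g),\,p_+(g=0)\}\le\Delta(g)\le2R(g)/\pi.\tag{2}$$

## 3 Comparisons based on learning curves

### 3.1 Optimal rates

Our first main result concerns learners that do not know $\pi$.

**Theorem 1 (Unknown prior).** *The optimal PU rate of $\mathcal H$ is*

1. *$e^{-n}$, if $\mathcal H$ has finite elasticity;*
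2. *$e^{-o(n)}$, if it has infinite elasticity but no Littlestone tree;*
3. *$1/n$, if it has a Littlestone tree but no claw tree;*
4. *$(\log n)/n$, if it has a claw tree but no VCL tree;*
5. *arbitrarily slow, if it has a VCL tree.*

*The upper bounds hold with $m=n$, and the first holds with $m=0$. The lower bounds hold for every $m(\cdot)$.*

Our second main result shows that knowing $\pi$ changes the first three cases and leaves the last two intact.

**Theorem 2 (Known prior).** *The optimal PU rate of $\mathcal H$ is*

1. *arbitrarily fast, if $\mathcal H$ is laminar;*
2. *$e^{-n}$, if it is not laminar and has no swap tree;*
3. *$1/n$, if it has a swap tree but no claw tree;*
4. *$(\log n)/n$, if it has a claw tree but no VCL tree;*
5. *arbitrarily slow, if it has a VCL tree.*

### 3.2 Comparisons with unlimited U data

**Corollary 3.** *With an unknown prior, the PU rate is never faster than the PN rate, and it is slower exactly in cases 2 and 4 of Theorem 1. With a known prior, the PU rate is*

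- *faster, if $\mathcal H$ is laminar, or has a Littlestone tree but no swap tree;*
- *slower, if $\mathcal H$ has a claw tree but no VCL tree;*
- *the same in all other cases.*

*Proof.* Compare Theorems 1 and 2 with the three PN rates, using the implications in Section 2. ∎

The advantage over the rate $1/n$ needs the prior and the U data together. On a class with a Littlestone tree, a PN learner that is told $\pi$ still cannot beat $1/n$ (Appendix A.4).

### 3.3 Comparisons with limited U data

We next fix the budget $m(\cdot)$ and ask how large it must be for the prior to help.

**Theorem 4.** *Suppose that $\pi$ is known.*

*(a) If $\mathcal H$ has no Littlestone tree and $m(n)/n\to\infty$, some learner has an exponentially decreasing learning curve on every $D$. There is such a class for which this is impossible whenever $m(n)=O(n)$.*

*(b) If $\mathcal H$ has a Littlestone tree but no swap tree, and $n\le m(n)\le e^{o(n)}$, the optimal rate is $\min\{1/n,\,1/\sqrt{m(n)}\}$.*

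Thus superlinearly many U data recover the exponential PN rate. In case (b), improving on the PN rate takes superquadratically many.

### 3.4 Remarks

The upper bounds use the pattern avoidance functions of [7], which we call *avoiders*. An avoider for a shape is a map $\gamma:\mathcal X^{d_k}\to\mathcal Y_k$ for some $k$, and $d_k$ is its *arity*. It is *valid* if the label vector of $d_k$ independent draws from $D$ almost surely differs from the value of $\gamma$ on those points. In [7], avoiders are trained and checked on fully labeled data. We guess them from U data.

**Lemma 5.** *Suppose that $\mathcal H$ has no tree of a given shape. There is a randomized procedure that reads $B$ U data, where $\Pr[B=b]=2^{-b}$ for $b\ge1$, and returns an avoider. For every $D$, this avoider is valid with positive probability.*

Each shape then gives its own rate.

**Lemma 6.** *From any avoider $\gamma$ of arity $d$, one can build a classifier $g_\gamma$ with the following guarantee whenever $\gamma$ is valid.*

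| Shape | Input used | Bound on $\mathbb ER(g_\gamma)$ |
|---|---|---|
| Littlestone | none | $0$ |
| swap | $\pi$ and $m$ U data | $4/\sqrt m$ |
| claw | $n$ P data | $d/n$ |
| VCL | $n$ P and $n$ U data | $(10d\ln(2n+2)+12)/n$ |

The guesses are combined by selection or by voting (Lemmas 7 and 8 in Appendix A.3).

Besides avoiders, we take the game argument and the random-branch method for lower bounds from [7]. Hanneke and Moran [8] found the rates $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$ and arbitrarily slow in agnostic learning. Applied to the task of separating P data from U data, their theorem also gives the upper bound in case 2 of Theorem 1, for which we give a short direct proof. In cases 3 and 4 it gives only $o(n^{-1/2})$, and its lower bounds do not transfer to PU learning.

The rate $(\log n)/n$ appears in [9] for worst-case empirical risk minimizers, whereas our lower bound applies to all learners. A similar logarithm is known in uniform bounds under bounded noise [15]. Claw trees are one-sided versions of the star trees of active learning [10], and we name them after the claw number of [6]. Learning curves for language identification from positive examples are studied in [11]. The closure learner is from [13], and guessing the labels of U data appears in [8, 14]. Lemma 7 uses a standard exponential-moment argument (see [16]).

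## 4 Examples

Every case of Theorems 1 and 2 occurs. Rectangles below are axis-parallel.

| Class | PN | PU, $\pi$ unknown | PU, $\pi$ known |
|---|---|---|---|
| affine subspaces of $\mathbb R^d$, $d\ge2$ | $e^{-n}$ | $e^{-n}$ | $e^{-n}$ |
| complements of points in $\mathbb N$ | $e^{-n}$ | $e^{-o(n)}$ | $e^{-n}$ |
| rays $(-\infty,t]$ | $1/n$ | $1/n$ | arbitrarily fast |
| decision stumps in $\mathbb R^d$ | $1/n$ | $1/n$ | $e^{-n}$ |
| rectangles in $\mathbb R^2$ | $1/n$ | $1/n$ | $1/n$ |
| complements of rectangles | $1/n$ | $(\log n)/n$ | $(\log n)/n$ |
| halfspaces in $\mathbb R^d$, $d\ge2$ | $1/n$ | $(\log n)/n$ | $(\log n)/n$ |
| convex polygons | arbitrarily slow | arbitrarily slow | arbitrarily slow |

Only the rays are laminar. Points on a circle give a VCL tree for polygons. The other classes have finite VC dimension and hence no VCL tree.

**Subspaces and complements of points.** For affine subspaces, each point in a sequence witnessing elasticity raises the dimension of the affine hull, so the elasticity is finite. Complements of points have Littlestone dimension one, and $x_k=k$ shows that their elasticity is infinite.

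**Rays and stumps.** Bisection gives Littlestone trees. The stumps $\{x_i\le t\}$ and $\{x_i\ge t\}$ form $2d$ chains under inclusion. On any pair of points, a chain realizes at most one of $10$ and $01$. Hence some branch of a swap tree would at least halve the number of usable chains at each level, so there is no swap tree.

**Rectangles.** Among five points, one lies in the bounding box of the others, so there is no claw tree. For a swap tree, let the left and right sides range over disjoint open intervals, and put a point at mid-height in each range. Both $10$ and $01$ leave open intervals of choices, so the step can be repeated.

**Halfspaces and complements of rectangles.** Consider the halfplanes $\{(u,v):v\ge\alpha u+\beta\}$ with parameters in a nonempty open set $O$, and fix $(\alpha,\beta)\in O$. Take the points $(i,\alpha i+\beta+\eta i^2)$ for $i=1,\dots,k+1$. The $i$th point has height $\eta((i-j)^2-1/2)$ above the line
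$$v=\alpha u+\beta+\eta(2ju-j^2+1/2),$$
so this line makes only the $j$th point negative. For small $\eta>0$, each of these patterns is realized on a nonempty open subset of $O$. Iterating gives a claw tree.

For complements of rectangles, fix the lower-left corner at the origin and let the upper-right corner range over an open set containing $(a,b)$, where $a,b>0$. Among the points $(a+i\eta,b-i\eta)$, the corner $(a+j\eta+\eta/2,\,b-j\eta+\eta/2)$ covers only the $j$th. The same iteration applies.

Learning $\mathcal H$ from N and U data (NU learning) is PU learning of the complements. So for rectangles PU learning is strictly faster than NU learning, and for halfspaces both are strictly slower than PN learning. This contrasts with the comparison of upper bounds in [5], where one of the two generically improves on PN learning given enough U data.

## 5 Conclusions

We characterized the optimal learning curves of realizable PU learning, with and without the class prior. Elasticity and claw trees determine when the missing N data slow learning down. Swap trees determine when the prior and U data can beat the rate $1/n$. The results are information-theoretic, and Theorems 2 and 4 use the exact prior. Efficient learners and estimated priors are left for future work.

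## A Proofs

We prove the lemmas first and then the theorems. The constant $c>0$ may depend on $D$ and may change between lines. Since $p_+\le p/\pi$, an event that is null for independent draws from $p$ stays null when some of the draws come from $p_+$.

### A.1 Proof of Lemma 5

Consider the following game. In round $k$, player I chooses $\xi_k\in\mathcal X^{d_k}$ and player II chooses $y_k\in\mathcal Y_k$. Player II wins if, for some $k$, no concept labels $\xi_j$ by $y_j$ for all $j\le k$.

We use [7, Theorem B.1]. It states that if I moves in Polish spaces, II moves in countable sets, and II's winning set is coanalytic and finitely decidable (each win is certified by a finite prefix), then one player has a universally measurable winning strategy. These conditions hold here, since the existence of a consistent $\theta$ is an analytic condition. A winning strategy for I would be a tree of the given shape. Hence II has a universally measurable winning strategy $y_k=\sigma_k(\xi_1,\dots,\xi_k)$.

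Process a labeled sequence as follows. Keep a history $\xi_1,\dots,\xi_{k-1}$, initially empty, and the avoider $\gamma=\sigma_k(\xi_1,\dots,\xi_{k-1},\cdot)$. Read the next $d_k$ points $\xi$. If their label vector equals $\gamma(\xi)$, append $\xi$ to the history, which replaces the avoider. Repeat while enough points remain.

Run this on an infinite i.i.d. sequence from $D$. Almost surely every finite part of the sequence is consistent with $\mathcal H$. Since $\sigma$ is winning, there are only finitely many replacements. An invalid avoider is almost surely replaced, because each new block replaces it with the same positive probability. So the last avoider is almost surely valid. Therefore, for some $b$, the avoider obtained from $b$ examples is valid with positive probability.

The procedure labels $B$ U data by fair coins and runs this process. With probability $4^{-b}$, independently of the points, $B=b$ and all the labels are correct. ∎

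From now on, $\Gamma_1,\dots,\Gamma_n$ are independent outputs of this procedure. By Hoeffding's inequality, they need more than $3n$ U data with probability at most $e^{-n/6}$. In that event our learners output the constant zero, and we omit the resulting term $e^{-n/6}$. Later stages use fresh data.

### A.2 Proof of Lemma 6

**Littlestone.** Take $g_\gamma=1-\gamma$.

**Swap.** Define
$$t(x,x')=\tfrac12\mathbf 1\{\gamma(x,x')=01\}+\tfrac12\mathbf 1\{\gamma(x',x)=10\}.$$
Then $t(x,x')+t(x',x)=1$. Moreover, $\gamma$ is valid if and only if $t(x,x')=1$ for almost every positive $x$ and negative $x'$. Given U data $X_1,\dots,X_m$, let
$$\hat s(x)=\frac1m\sum_{i=1}^m t(x,X_i),\qquad g_\gamma(x)=\mathbf 1\{\hat s(x)>1-\pi\}.$$

Add a test point $X_0$, and classify each of the $m+1$ points using the other $m$. Let $N$ be the number of positive points and $Z=|N-m\pi|$.

- For a positive $X_j$, let $a_j$ be the sum of $t(X_j,X_i)$ over the other positive points. Its total score is $m+1-N+a_j$, so it is misclassified only if $a_j\le N-1-m\pi$.
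- For a negative $X_j$, let $a_j$ be the sum of $t(X_i,X_j)$ over the other negative points. Its total score is $m-N-a_j$, so it is misclassified only if $a_j<m\pi-N$.

Since $a_j\ge0$, all misclassified points belong to one class and have $a_j\le Z$. If there are $r$ of them, their $a_j$ sum to at least $\binom r2$, so $r\le2Z+1$. We have $\mathbb EZ\le\frac12\sqrt{m+1}+1$, and exchangeability gives
$$\mathbb ER(g_\gamma)\le\frac{\sqrt{m+1}+3}{m+1}\le\frac4{\sqrt m}.$$

**Claw.** Set $g_\gamma(x)=1$ if and only if there is an ordered tuple, made of $x$ and $d-1$ P data with distinct indices, on which $\gamma$ puts its zero at the position of $x$. If $x$ were negative, the true labels of this tuple would equal the value of $\gamma$. So false positives have probability zero.

Among $n+1$ independent draws from $p_+$, at most $d-1$ are labeled zero when classified using the others. Indeed, on a tuple of $d$ such draws, $\gamma$ would put its zero at one of them, and that draw would be labeled one. Exchangeability gives $\mathbb E\,p_+(g_\gamma=0)\le(d-1)/(n+1)$.

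**VCL.** Pool the $n$ P data, the $n$ U data and the test point. Let $F$ be the set of labelings of these $2n+1$ indices under which no ordered $d$-tuple of distinct indices carries the pattern given by $\gamma$. No $d$ indices are shattered by $F$, so $|F|\le(2n+2)^d$ by Sauer's lemma.

Let $F_+\subseteq F$ consist of the labelings that equal one on all P data. Among the members of $F_+$ with the fewest ones, output the majority label of the test point. Output zero if $F_+$ is empty.

Almost surely, the true labeling lies in $F_+$. Let $T$ be the largest number of false negatives of a member of $F_+$. A minimizer has no more ones than the true labeling, so it has no more false positives than false negatives. It therefore makes at most $2T$ errors. The majority errs only if at least half of the minimizers do. The rule is symmetric in the $n+1$ draws from $p$, and hence
$$\mathbb ER(g_\gamma)\le4\,\mathbb ET/(n+1).$$

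Condition on the labels of these draws, and suppose that $s$ of them are positive. The $n+s$ positive points of the pool are i.i.d. from $p_+$, and the definition of $F$ is symmetric in the indices. We may thus fix the pooled points and regard the P data as a uniformly random $n$-subset of the positive ones. A labeling with at least $r$ false negatives lies in $F_+$ with probability at most $(s/(n+s))^r\le(2/3)^r$. Consequently,
$$\mathbb ET\le\sum_{r\ge1}\min\{1,|F|(2/3)^r\}\le d\log_{3/2}(2n+2)+3,$$
which gives the stated bound. ∎

### A.3 Selection and voting

**Lemma 7.** *Fix classifiers $g_1,\dots,g_n$, and let $\hat\jmath$ minimize $\widehat L(g_j)+20j/n$. Then for every $j\le n$,*
$$\mathbb ER(g_{\hat\jmath})\le4R(g_j)/\pi+40j/n.$$

*Proof.* For independent $X^+\sim p_+$ and $X\sim p$, let
$$W=2\cdot\mathbf 1\{g(X^+)=0\}+g(X)-f^*(X).$$
Then $|W|\le3$ and $\mathbb EW=\Delta(g)$. By (2), $\mathbb EW^2\le8p_+(g=0)+2R(g)\le10\Delta(g)$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-W/20}\le e^{-\Delta(g)/40}$.

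The difference $\widehat\Delta_j=\widehat L(g_j)-\widehat L(f^*)$ is an average of $n$ independent copies of $W$ for $g=g_j$. Therefore
$$\mathbb E\sum_j\exp\big(n\Delta(g_j)/40-n\widehat\Delta_j/20-j\big)\le\sum_je^{-j}\le1.$$
Keep only the term $\hat\jmath$ and apply Jensen's inequality. By the choice of $\hat\jmath$,
$$\frac n{40}\,\mathbb E\Delta(g_{\hat\jmath})\le\mathbb E\Big[\frac n{20}\widehat\Delta_{\hat\jmath}+\hat\jmath\Big]\le\frac n{20}\Delta(g_j)+j.$$
Now apply (2) to both sides. ∎

**Lemma 8.** *Let $\delta(\gamma)\ge0$ be a measurable function that vanishes exactly on valid avoiders. There is $\tau_0>0$ such that the following holds with probability at least $1-e^{-cn}$. Suppose that $K\subseteq\{1,\dots,n\}$ contains every $j$ with $\Gamma_j$ valid and no $j$ with $\delta(\Gamma_j)>\tau_0$. Then the majority vote of any classifiers $(g_j)_{j\in K}$ has risk at most four times the average of $R(g_j)$ over the valid indices.*

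*Proof.* Let $w=\Pr[\delta(\Gamma_1)=0]>0$, and choose $\tau_0$ with $\Pr[0<\delta(\Gamma_1)\le\tau_0]\le w/4$. Let $V$ count the valid avoiders and $V'$ those with $0<\delta\le\tau_0$. By Hoeffding's inequality, $V>2V'$ with probability at least $1-e^{-nw^2/18}$. In that case $|K|<3V/2$. Wherever the vote errs, at least $|K|/2-(|K|-V)>V/4$ of the classifiers with valid indices err. Integrating over $D$ proves the claim. ∎

### A.4 Lower bounds from trees

**Lemma 9.** *In each case below, every learner with any budget $m(\cdot)$ has a distribution with the stated property. The prior is unknown in (a) and known in (b)–(e).*

- *(a) With a Littlestone tree, $\limsup n\rho_n>0$.*
- *(b) With a Littlestone tree, $\limsup\rho_n/\min\{1/n,1/\sqrt{m(n)}\}>0$.*
- *(c) With a swap tree, $\limsup n\rho_n>0$.*
- *(d) With a claw tree, $\limsup n\rho_n/\ln n>0$.*
- *(e) With a VCL tree and any given $r_n\to0$, $\rho_n\ge r_n$ infinitely often.*

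*Proof.* **Construction.** Follow a fixed path through the first two levels that labels some point $a_+$ one and some point $a_-$ zero. Call these two points the anchors, and work in the subtree below this path. We will choose sample sizes $n_1<n_2<\cdots$, and we write $m_k=m(n_k)$.

By skipping levels and dropping coordinates and patterns, we obtain a tree with the following levels. Each of the $d_k$ points at level $k$ will have mass $q_k$. We write $\mu_k=d_kq_k$, and $\varepsilon_k$ is the error we aim to force.

| Case | Patterns at level $k$ | $q_k$ | $\varepsilon_k$ |
|---|---|---|---|
| (a) | $\{0,1\}$ | $1/(8n_k)$ | $q_k$ |
| (b) | $\{0,1\}$ | $\frac18\min\{1/n_k,1/\sqrt{m_k}\}$ | $q_k$ |
| (c) | $\{10,01\}$ | $1/(8n_k)$ | $q_k$ |
| (d) | one zero among $d_k=\sqrt{n_k}\ge6$ points | $(\ln n_k)/(16n_k)$ | $q_k$ |
| (e) | $\{10,01\}^{2n_k}$ | $\mu_k/(4n_k)$ | $\mu_k$ |

Choose the parameters inductively so that
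$$\mu_k\le\frac{2^{-k}}{300\max\{1,\ \max_{j<k}(n_j+m_j)\}}.\tag{3}$$
In (a)–(d), a large $n_k$ suffices, taken to be a square in (d). In (e), choose $\mu_k$ first and then $n_k$ with $r_{n_k}\le\mu_k/5$.

Draw a branch $y=(y_1,y_2,\dots)$ with independent uniform patterns. The points along it are distinct. Indeed, two coordinates at one level differ in some pattern, and each coordinate can take both labels once the earlier labels are fixed.

Let $D_y$ give these points their masses $q_k$ and their labels under $y$. The remaining mass goes to the anchors. In (a) it is split equally, and in (b)–(e) it is split so that $\pi=1/2$. Each anchor has mass at least $1/3$. The distribution $D_y$ is realizable, because every finite part of the branch is consistent with $\mathcal H$.

**Truncation.** Let $R_k$ be the mass of the level-$k$ points that $\hat g_{n_k}$ mislabels, and put
$$e_k(y)=\mathbb E\big[\min\{1,R_k/\varepsilon_k\}\mid y\big].$$
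Move the mass of all deeper levels to the anchors: to $a_-$ in (a), and to the anchor with the same label otherwise. By (3), the law of the data changes by at most $3(n_k+m_k)\sum_{j>k}\mu_j\le0.01$ in total variation. The new law depends only on $y_1,\dots,y_k$. Fix $y_1,\dots,y_{k-1}$. We show that under the new law, $\min\{1,R_k/\varepsilon_k\}$ has mean at least $1/4$ when averaged over $y_k$.

**Cases (a) and (b).** It suffices that the data laws for $y_k=0$ and $y_k=1$ be within total variation $1/2$.

In (a), the marginals coincide and the laws $p_+$ differ by at most $3q_k$. The distance is thus at most $3/8$.

In (b), the laws $p_+$ differ by $2q_k$. The marginals differ by a transfer of mass $q_k$ between the anchors, so their $\chi^2$-divergence is at most $6q_k^2$. By Pinsker's inequality, the distance is at most $2n_kq_k+\sqrt{3m_k}\,q_k<1/2$.

**Cases (c)–(e).** All patterns at level $k$ have equally many ones. So the marginal does not depend on $y_k$, and neither does $p_+$ outside level $k$. Each positive point of level $k$ has $p_+$-mass $2q_k$. Given the data, $y_k$ is therefore uniform on the patterns that label all observed P data one.

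In (c), both patterns remain possible with probability at least $1-2n_kq_k=3/4$. The learner then errs at level $k$ with probability at least $1/2$.

In (d), each of the $d_k-1$ positive points is absent from the P data with probability
$$(1-2q_k)^{n_k}\ge e^{-4q_kn_k}=d_k^{-1/2}.$$
These events are pairwise negatively correlated. By Chebyshev's inequality, none of them occurs with probability at most $\sqrt{d_k}/(d_k-1)\le1/2$. Otherwise at least two patterns remain possible, and the learner errs at level $k$ with probability at least $1/2$.

In (e), at least $n_k$ of the $2n_k$ pairs contain no P data. Each such pair contributes one mislabeled point in expectation, so $\mathbb ER_k\ge\mu_k/4$.

**Conclusion.** In all cases, $\mathbb E_ye_k(y)\ge0.24$. Since $e_k\le1$, the reverse Fatou lemma gives a branch with $\limsup_ke_k(y)\ge0.24$. On this fixed $D_y$, we have $\rho_{n_k}\ge\varepsilon_k/5$ infinitely often. ∎

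Construction (b) with $m(n)=n$ also applies to a PN learner that knows $\pi$. The two truncated laws of $n_k$ labeled examples are within total variation $2n_kq_k=1/4$, so such a learner has $\limsup n\rho_n>0$ on some $D$.

### A.5 Proof of Theorem 1

The learners below use at most $2n$ P and $5n$ U data. Running them with $\lfloor n/5\rfloor$ in place of $n$ changes none of the rates.

**Case 1.** Output the closure $\mathrm{cl}(S)=\bigcap\{h\in\mathcal H:S\subseteq h\}$ of the P data $S$. The relation $x\in\mathrm{cl}(S)$ is coanalytic, hence universally measurable. Almost surely, the closure contains no negative $x\in\mathcal X_0$, since some concept agrees with $f^*$ on $S\cup\{x\}$.

Along an infinite i.i.d. sequence from $p_+$, the closure changes only when a new point falls outside it. Infinitely many such points would witness infinite elasticity, so there are finitely many changes. A closure of $p_+$-mass less than one almost surely changes later. Hence, for some $b$, the closure of $b$ draws has full $p_+$-mass with probability at least $1/2$. The closure is monotone in $S$, so splitting $S$ into blocks gives $\rho_n\le2^{-\lfloor n/b\rfloor}$.

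For the lower bound, take $a\in h\cap h'$ and $x\in h\setminus h'$. Let $p$ be uniform on $\{a,x\}$, with labels given by $h$ or by $h'$. In both cases, all P data equal $a$ with probability at least $2^{-n}$. The two learning curves therefore sum to at least $2^{-n-1}$.

**Case 2.** We may assume $\psi\ge0$. Let $\tau=\sqrt{9(\psi(n)+\ln n)/(2n)}$, which tends to zero. Draw $n$ Littlestone avoiders and put $g_j=1-\Gamma_j$. Keep the $g_j$ with $\widehat L(g_j)\le\min_i\widehat L(g_i)+2\tau$, and output their majority vote.

By Hoeffding's inequality, $|\widehat L(g_j)-L(g_j)|\le\tau$ for all $j$ with probability at least $1-2e^{-\psi(n)}$. On this event, (2) shows that every valid index is kept and that every kept index has $R(g_j)\le4\tau$. Apply Lemma 8 with $\delta(\gamma)=R(1-\gamma)$. Once $4\tau\le\tau_0$, the vote has risk zero except with probability $2e^{-\psi(n)}+e^{-cn}$. Thus $\rho_n=O(e^{-\psi(n)})$.

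For the lower bound, let $(x_k,h_k)$ witness infinite elasticity, and put $p(x_k)=2^{-k}$. Let $D_0$ label every $x_k$ one. It is realizable because $R(h_k)\le2^{1-k}$. For $k\ge2$, let $D_k$ have the same marginal and the labels of $h_k$. The law of the data under $D_k$ has density at most $\lambda_k^n$ with respect to its law under $D_0$, where $\lambda_k=(1-2^{1-k})^{-1}\to1$. Hence
$$\Pr\nolimits_{D_0}[\hat g_n(x_k)=0]\ge\lambda_k^{-n}\Pr\nolimits_{D_k}[\hat g_n(x_k)=0].\tag{4}$$
If $\rho_n$ fails to tend to zero on some $D_k$, we are done. Otherwise the probability on the right tends to one for every $k$. On $D_0$ we then have $\liminf n^{-1}\ln\rho_n\ge-\ln\lambda_k$ for every $k$, and so $n^{-1}\ln\rho_n\to0$.

**Cases 3–5.** In case 3 draw $n$ claw avoiders, and in case 4 draw $n$ VCL avoiders. Build the classifiers $g_{\Gamma_j}$ of Lemma 6, and select one of them on fresh data by Lemma 7.

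By Lemma 5, there are $d$ and $w>0$ such that each $\Gamma_j$ is valid and of arity $d$ with probability $w$. Let $J$ be the first such index, with $J=\infty$ if there is none. Then $\Pr[J>n]=(1-w)^n$ and $\mathbb E[J\mathbf 1\{J\le n\}]\le1/w$. Let $\beta_n$ be the bound of Lemma 6 for arity $d$. Applying Lemma 7 conditionally on the avoiders and classifiers, with $j=J$, gives
$$\rho_n\le\frac{4\beta_n}{\pi}+\frac{40}{wn}+(1-w)^n.$$
This is $O(1/n)$ in case 3 and $O((\log n)/n)$ in case 4. The lower bounds in cases 3, 4 and 5 are Lemma 9(a), (d) and (e). ∎

### A.6 Proof of Theorem 2

**Case 1.** Let $a$ be the first P example. The concepts containing $a$ form a chain. Define $\gamma(x,x')=01$ if one of them labels $(x,x')$ by $10$, and $\gamma(x,x')=10$ otherwise. No concept of the chain realizes the pattern $\gamma(x,x')$. Almost surely $a$ is a positive point of $\mathcal X_0$, and then some concept of the chain agrees with $f^*$ on any given $x,x'\in\mathcal X_0$. So $\gamma$ is a valid swap avoider. Lemma 6 gives $\rho_n\le4/\sqrt{m(n)}$, and $m(n)$ can be taken as large as we wish.

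**Case 2, lower bound.** Take $a\in h\cap h'$, $x\in h\setminus h'$ and $x'\in h'\setminus h$. Let $p$ be uniform on these three points, with labels given by $h$ or by $h'$. In both cases $\pi=2/3$, and all P data equal $a$ with probability $2^{-n}$. The two learning curves therefore sum to at least $2^{-n}/3$.

**Case 2, upper bound.** Suppose only that $\mathcal H$ has no swap tree. For every $m\ge n^2$, we give a learner that uses $n$ P and $3n+2m$ U data and satisfies
$$\rho_n\le16/\sqrt m+O(e^{-cn}),\tag{5}$$
with constants independent of $m$. Taking $m=4^n$ then proves the upper bound.

We first express validity through $p$, $p_+$ and $\pi$. For a swap avoider $\gamma$, take $t$ from A.2 and let $s(x)=\mathbb E_{X'\sim p}\,t(x,X')$. Writing $(z)_+=\max\{z,0\}$, define
$$\Phi(\gamma)=\frac{\pi^2}2-\mathbb E_p\big(s(X)-1+\pi\big)_+,\qquad\Psi(\gamma)=\mathbb E_{p_+}\big(1-\pi-s(X)\big)_+.$$
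Let $A=\{s>1-\pi\}$ and $u=p(A)$. Since $t(x,x')+t(x',x)=1$, the integral of $t$ over $A\times A$ is $u^2/2$. Expanding $\mathbb E_p[(s-1+\pi)\mathbf 1_A]$ gives
$$\Phi(\gamma)=\frac{(u-\pi)^2}2+\int_{A\times A^c}(1-t)\,d(p\otimes p)\ \ge0.\tag{6}$$

We claim that $\gamma$ is valid if and only if $\Phi(\gamma)=\Psi(\gamma)=0$.

Suppose that $\gamma$ is valid. Almost everywhere, $s\ge1-\pi$ on positive points and $s\le1-\pi$ on negative points. Thus $\Psi=0$. Also, $\mathbb E_p(s-1+\pi)_+$ equals the integral of $t$ over pairs of positive points, which is $\pi^2/2$. Thus $\Phi=0$.

Conversely, suppose that $\Phi=\Psi=0$. By (6), $p(A)=\pi$ and $t=1$ almost everywhere on $A\times A^c$. Let $E=\{s=1-\pi\}\subseteq A^c$. For almost every $x\in E$, the function $t(x,\cdot)$ vanishes almost everywhere on $A$ and has integral $1-\pi=p(A^c)$. It therefore equals one almost everywhere on $A^c$. In particular, $t=1$ almost everywhere on $E\times E$, which forces $p(E)=0$. Now $\Psi=0$ puts almost all positive points in $A$. As $p(A)=\pi$, the set $A$ is the positive set up to a null set, and $\gamma$ is valid. This proves the claim.

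The learner draws $n$ swap avoiders. For each, it computes $\hat s$ and $g_\gamma$ from a common sample of $m$ U data. It forms $\widehat\Phi$ by replacing $s$ with $\hat s$ and $\mathbb E_p$ with the average over $m$ further U data. With $\tau=m^{-1/4}$, it keeps an avoider if
$$\widehat\Phi\le2\tau\quad\text{and}\quad\hat s(x)\ge1-\pi-\tau\ \text{ for all P data }x.$$
It outputs the majority vote of the kept $g_\gamma$.

By Hoeffding's inequality, the following two statements hold for all $n$ avoiders, except with probability $2n(n+m+1)e^{-2\sqrt m}=O(e^{-n})$:

- $|\hat s-s|\le\tau$ on the P data and on the second U sample;
- the average of $(s-1+\pi)_+$ over the second U sample is within $\tau$ of its mean.

On this event, $|\widehat\Phi-\Phi|\le2\tau$ and all valid avoiders are kept. Every kept avoider has $\Phi\le4\tau$ and satisfies $s\ge1-\pi-2\tau$ on the P data.

Take $\tau_0$ from Lemma 8 with $\delta=\max\{\Phi,\Psi\}$, and let $n$ be so large that $4\tau\le4/\sqrt n\le\tau_0$. An avoider with $\Psi>\tau_0$ has $p_+(s<1-\pi-\tau_0/2)\ge\tau_0/2$. The P data miss this set with probability at most $e^{-n\tau_0/2}$. So, except with probability $O(e^{-cn})$, no avoider with $\delta>\tau_0$ is kept. Lemmas 8 and 6 now give (5).

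**Cases 3–5.** The upper bounds are those of Theorem 1. The lower bounds are Lemma 9(c), (d) and (e). ∎

### A.7 Proof of Theorem 4

**(a)** Draw $n$ Littlestone avoiders and put $g_j=1-\Gamma_j$. For large $n$, let $m'=m-3n$ and $\tau=\sqrt{n/m'}$, which tends to zero. Keep $g_j$ if it labels all P data one and labels at most a fraction $\pi+\tau$ of the remaining $m'$ U data one. Output the majority vote of the kept classifiers.

With probability at least $1-2ne^{-2n}$, all these fractions are within $\tau$ of their means. Then all valid indices are kept, and by (1) every kept classifier has $R(g_j)\le2p_+(g_j=0)+2\tau$.

Take $\tau_0$ from Lemma 8 with $\delta(\gamma)=R(1-\gamma)$. Once $\tau\le\tau_0/4$, a kept classifier with risk above $\tau_0$ must have $p_+(g_j=0)>\tau_0/4$. Such a classifier labels all P data one with probability at most $e^{-n\tau_0/4}$. A union bound and Lemma 8 give $\rho_n=O(e^{-cn})$.

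For the second assertion, let $\mathcal X=\{0,1,2,\dots\}$ and $\mathcal H=\{\mathcal X\setminus\{0,k\}:k\ge1\}$. This class has Littlestone dimension one. Under $D_0$, the point $0$ is negative with mass $1/2$, and each $k\ge1$ is positive with mass $2^{-k-1}$. For $k\ge2$, obtain $D_k$ by making $k$ negative and moving mass $2^{-k-1}$ from the point $0$ to the point $1$.

All these distributions are realizable and have $\pi=1/2$. Under $D_k$, both $p$ and $p_+$ are at most $1+2^{1-k}$ times their values under $D_0$. If $m(n)\le Cn$, then (4) holds with $x_k=k$ and $\lambda_k=(1+2^{1-k})^{1+C}\to1$. The argument following (4) rules out an exponential rate.

**(b)** The lower bound is Lemma 9(b). When $m(n)<8n^2$, use the learner from case 3 of Theorem 1, which applies because a class without a swap tree has no claw tree. Otherwise use (5) with $\lfloor m(n)/4\rfloor$ in place of $m$, which respects the budget. Since $m(n)\le e^{o(n)}$, the exponential term in (5) is $O(1/\sqrt{m(n)})$. In both ranges, $\rho_n=O(\min\{1/n,1/\sqrt{m(n)}\})$. ∎
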